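# Global Convergence of Newton Matching: Sharp Error Floors and Dimension-Free Quadratic Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newton Matching, introduced by Li, Wang, Giaretta and Azizan, trains a flow model toward a target $\pi\propto\mu e^{\tau r}$ by Newton steps on the reverse Kullback–Leibler (KL) divergence. Outside the isotropic Gaussian family, its global convergence is known only under hypotheses on the whole sequence of iterates, and without a rate. Its quadratic convergence is known only in an unspecified neighborhood of the target, under an assumed Banach-manifold structure.

We give guarantees in terms of the initial model $\rho_0$ and the target. Assuming only $\mathrm{KL}(\rho_0\|\pi)<\infty$, we show that the iteration is well defined and satisfies a nonasymptotic, dimension-free error bound. If $\pi\le C\rho_0$ and $\mathrm{KL}(\rho_0\|\pi)\le K$, the worst limiting error under a small constant damping factor $\lambda$ is $(1+o(1))CK\lambda$. When the iterates stay positive, an explicit stepsize rule drives the error to zero with no further condition on the trajectory. Finally, for log-Lipschitz perturbations of smooth strongly log-concave measures, a prescribed schedule reaches error $\varepsilon$ in both KL divergences after $N+O(\log\log(1/\varepsilon))$ stages. Here $N$ is polynomial in the Lipschitz constants and the condition number, and independent of the dimension.

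## 1 Introduction

Flow models are usually trained by regression on samples from the target [2]. In reward fine-tuning and in Boltzmann sampling no such samples exist, and the target is given by a formula,
$$\pi(x)\propto\mu(x)e^{\tau r(x)}.$$
Methods such as Adjoint Matching [3] therefore build regression targets from samples of the current model. Li, Wang, Giaretta and Azizan [1] organized many of these methods around one population-level iteration, called Newton Matching.

Their convergence theory has three parts. First, the reverse KL decreases at every stage. Second, for non-summable stepsizes it tends to zero, provided that either $\sup_k\mathrm{KL}(\pi\|\rho_k)<\infty$, or $\mathrm{KL}(\pi\|\rho_0)<\infty$ and a target-averaged dissipation vanishes along the iteration [1, Section 7.1.3]. Third, full steps converge quadratically near the target [1, Section 7.2.1].

Both global hypotheses concern the unknown future iterates, and neither gives a rate. The authors propose small steps as a safeguard, but leave open whether such steps can be kept non-summable. The local theorem assumes a compatible smooth Banach-manifold realization [1, Appendix A.3], and its constants are unspecified. Convergence is verified directly only for isotropic Gaussians. To our knowledge, these are the best guarantees available for the method.

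The difficulty is a state-dependent path dissipation in the density update. Without it, the iteration would be entropic mirror descent, for which rates are known in discrete and continuous time [4, 5]. Inexact updates have been analyzed in terms of the size of their errors. For example, [6] bounds the loss of coverage by accumulated KL errors, and [1, Section 9.3.2] obtains a first-order bound for an unregularized variant by assuming that the target-averaged dissipation is small. We estimate the dissipation instead of assuming a bound on it.

Our contributions are as follows.

1. **Well-posedness without regularity.** Every stage is well defined for arbitrary probability measures with finite reverse KL, including singular measures (Theorem 1).

2. **A global bound with no trajectory hypothesis.** We bound the error after $n$ stages by an exponentially decaying term plus an explicit floor (Theorem 3). This gives a dimension-free iteration complexity (Corollary 4). It also gives a non-summable stepsize rule under which both global hypotheses of [1] can be dropped (Theorem 6).

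3. **Sharpness.** The floor is attained, with its leading constant (Theorem 9). For a Gaussian initialization and a quartic target, no stepsize sequence converges to the target (Proposition 8).

4. **Global convergence with an explicit quadratic phase.** For an infinite-dimensional class that includes multimodal targets, a damped phase of polynomial length is followed by quadratic convergence (Theorem 12). All constants are explicit, and no manifold structure is assumed.

## 2 Preliminaries

This section recalls the iteration and rewrites it in coordinates that do not depend on the interpolant schedule.

### 2.1 Newton Matching

Let $X_t=\alpha_tX_1+\beta_tX_0$, where $X_1\sim\rho$ and $X_0\sim\mathcal N(0,I)$ are independent in $\mathbb R^d$. The schedule is $C^1$, with $\alpha_0=\beta_1=0$ and $\alpha_1=\beta_0=1$. The ratio $s=\alpha_t/\beta_t$ increases from $0$ to $\infty$ and has positive derivative on $(0,1)$. The conditional velocity is
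$$v_{t|1}(x|x_1)=(\dot\beta_t/\beta_t)\,x+\beta_t\dot s\,x_1 .$$

A stage with damping factor $\lambda\in(0,1]$ forms the field
$$\bar v_t(x)=\mathbb E\big[v_{t|1}(x|X_1)\,\big|\,X_t=x\big]+\lambda\operatorname{Cov}\Big(v_{t|1}(x|X_1),\,-\log\frac{d\rho}{d\pi}(X_1)\,\Big|\,X_t=x\Big).$$
It returns the terminal law $q$ of the ODE $\dot x=\bar v_t(x)$ started from $\mathcal N(0,I)$. In the notation of [1], $\lambda=\eta/\tau$, and $\lambda=1$ is the full Newton step.

Iterating with factors $\lambda_k$ gives measures $\rho_k$. We write
$$K_k=\mathrm{KL}(\rho_k\|\pi),\qquad B_n=\prod_{k<n}(1-\lambda_k).$$

### 2.2 Signal-to-Noise Coordinates

Suppose that $K=\mathrm{KL}(\rho\|\pi)<\infty$. Set
$$u=\frac{d\rho}{d\pi},\qquad F=\lambda(K-\log u).$$
Then $F\in L^1(\rho)$, $\mathbb E_\rho F=0$, and $\mathbb E_\rho e^F\le e^{\lambda K}$.

The posterior of $X_1$ given $sX_1+X_0=y$ is
$$\rho_{s,y}(dx)\propto e^{s\,x\cdot y-s^2|x|^2/2}\rho(dx).$$
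For $X\sim\rho_{s,y}$, define
$$m_s(y)=\mathbb EX,\qquad V_s(y)=\mathbb EF(X),\qquad a_s(y)=\operatorname{Cov}(X,F(X)).$$
These functions are smooth for $s>0$, and
$$\nabla V_s=s\,a_s,\qquad \nabla m_s=s\operatorname{Cov}(X),\qquad \nabla a_s=s\,\mathbb E\big[(F(X)-V_s)(X-m_s)^{\otimes2}\big].\tag{1}$$

After the substitution $y=x/\beta_t$, a stage reads
$$\frac{dY_s}{ds}=m_s(Y_s)+a_s(Y_s),\qquad Y_0\sim\mathcal N(0,I),\qquad X^+=\lim_{s\to\infty}\frac{Y_s}{s}\sim q.\tag{2}$$
The path dissipation of [1] becomes
$$D=\int_0^\infty s\,|a_s(Y_s)|^2\,ds.$$
Throughout, $\varphi$ is the standard Gaussian density.

## 3 Well-Posedness and Dissipated Mass

We first show that a stage is defined whenever the objective is finite. We then bound the mass it dissipates by the decrease of the objective.

**Theorem 1.** *Let $\rho,\pi$ be probability measures on $\mathbb R^d$ with $K<\infty$, and let $\lambda\in(0,1]$. Almost surely, (2) has a unique solution on $[0,\infty)$ and the limit $X^+$ exists. For every bounded continuous $\psi\ge0$,*
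$$\mathbb E\big[\psi(X^+)e^{D}\big]\le\int\psi\,e^F\,d\rho.\tag{3}$$
*Equality holds if the flow maps of (2) are bijections of $\mathbb R^d$.*

The equality case is the density formula of [1, Section 6.3], derived there under regularity assumptions. The proof of Theorem 1 is deferred to Appendix A.

Since $D\ge0$, we have $q\le e^F\rho$. Hence there is a function $h$ with values in $[0,1]$, taken to be $0$ on $\{u=0\}$, such that
$$q=h\,e^F\rho,\qquad u^+:=\frac{dq}{d\pi}=e^{\lambda K}u^{1-\lambda}h.\tag{4}$$
In particular $q\ll\rho$, so a set that loses all its mass never regains any.

**Lemma 2.** *Let $K^+=\mathrm{KL}(q\|\pi)$. Then $K^+\le K$. If $\lambda<1$, then*
$$\mathbb E_\rho[1-h]\le\frac{\lambda}{1-\lambda}\,(K-K^+).\tag{5}$$

*Proof.* By (4), $\log u^+\le K-\frac{1-\lambda}{\lambda}F$ holds $q$-almost everywhere. For $\lambda=1$ this gives $K^+\le K$. For $\lambda<1$, Jensen's inequality gives
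$$\mathbb E_\rho h=\mathbb E_qe^{-F}\ge\mathbb E_q\exp\Big(\tfrac{\lambda}{1-\lambda}(\log u^+-K)\Big)\ge\exp\Big(-\tfrac{\lambda}{1-\lambda}(K-K^+)\Big).$$
Since $h\le1$, we obtain $K^+\le K$. The inequality $1-e^{-x}\le x$ yields (5). ∎

Thus $K_0<\infty$ suffices for all iterates to exist, and $K_k$ decreases to a limit $K_\infty$. In the smooth setting this monotonicity is due to [1]. The additional information in (5) is that the dissipated mass telescopes over the stages, with a prefactor of order $\lambda$.

## 4 Convergence Guarantees

Section 4.1 turns Lemma 2 into a global error bound, and Section 4.2 derives exact convergence from it. Section 4.3 shows that the bound is sharp. Section 4.4 obtains quadratic convergence under a structural condition on $(\rho_0,\pi)$.

### 4.1 A Nonasymptotic Global Bound

We measure coverage by the hockey-stick divergence
$$\delta_C(\rho)=\mathbb E_\pi\Big[\Big(1-C\,\frac{d\rho}{d\pi}\Big)_+\Big],\qquad C\ge1.$$
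It vanishes when $\pi\le C\rho$. If $\pi\ll\rho$, it tends to zero as $C\to\infty$.

**Theorem 3.** *Let $K_0<\infty$ and $\lambda_k\le\bar\lambda<1$ for all $k$. For all $C\ge1$ and $n\ge0$,*
$$1-C^{B_n}e^{-(1-B_n)K_n}\le\delta_C(\rho_0)+\frac{C\bar\lambda}{1-\bar\lambda}\,(K_0-K_n).\tag{6}$$
*Consequently, if $\sum_k\lambda_k=\infty$, then*
$$1-e^{-K_\infty}\le\delta_C(\rho_0)+\frac{C\bar\lambda}{1-\bar\lambda}\,(K_0-K_\infty).\tag{7}$$

*Proof.* Let $u_k$ and $h_k$ be the functions in (4) at stage $k$. Define a moving threshold by
$$C_0=C,\qquad C_{k+1}=C_k^{1-\lambda_k}e^{-\lambda_kK_k}.$$
Then $C_k\le C$, and (4) becomes $C_{k+1}u_{k+1}=(C_ku_k)^{1-\lambda_k}h_k$. Put $\omega_k=\min\{1,C_ku_k\}$. Since $h_k$ and $\omega_k$ lie in $[0,1]$,
$$\omega_{k+1}\ge h_k\,\omega_k^{1-\lambda_k}\ge h_k\,\omega_k\ge\omega_k-C\,u_k(1-h_k).$$
Integrate against $\pi$, apply (5), and sum over $k<n$:
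$$\mathbb E_\pi\omega_n\ge1-\delta_C(\rho_0)-\frac{C\bar\lambda}{1-\bar\lambda}(K_0-K_n).$$
On the other hand, $\mathbb E_\pi\omega_n\le C_n\mathbb E_\pi u_n=C_n$. Since $K_k\ge K_n$ for $k\le n$, the recursion gives $\log C_n\le B_n\log C-(1-B_n)K_n$. This proves (6). Non-summability gives $B_n\to0$, and (7) follows. ∎

**Corollary 4.** *Let $K_0<\infty$, $\pi\ll\rho_0$ and $\varepsilon\in(0,1]$. Choose $C\ge1$ with $\delta_C(\rho_0)\le\varepsilon/8$, and use the constant factor $\lambda=\varepsilon/(\varepsilon+8CK_0)$. Then $K_n\le\varepsilon$ whenever*
$$n\ge\Big(1+\frac{8CK_0}{\varepsilon}\Big)\log\Big(2+\frac{2\log C}{\varepsilon}\Big).$$

*Proof.* The case $K_0=0$ is trivial. Otherwise the right side of (6) is at most $\varepsilon/4$, so $(1-B_n)K_n\le B_n\log C+\varepsilon/3$. The choice of $n$ and the bound $B_n\le e^{-\lambda n}$ give $B_n(\varepsilon+\log C)\le\varepsilon/2$. Hence $(1-B_n)K_n\le(1-B_n)\varepsilon$. ∎

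**Remark 5.** For $\bar\lambda<1$, Theorem 3 contains the anti-collapse theorem of [1]. Indeed, Markov's inequality gives $\delta_C(\rho)\le(1+\mathrm{KL}(\pi\|\rho))/\log C$. Apply (7) to the iteration started from $\rho_k$. Let $k\to\infty$ along a subsequence on which the forward KL is bounded, and then let $C\to\infty$. This gives $K_\infty=0$.

### 4.2 Global KL Convergence without Trajectory Conditions

In the setting of [1], every iterate is a positive density, so $\pi\ll\rho_k$ holds automatically. With suitable stepsizes, nothing more is needed.

**Theorem 6.** *Let $K_0<\infty$. Run Newton Matching in epochs $j=1,2,\dots$. Epoch $j$ applies Corollary 4 to the current iterate, with $\varepsilon=2^{-j}$ and the smallest admissible $n$. Suppose that $\pi\ll\rho_k$ at the start of each epoch. Then $\sum_k\lambda_k=\infty$, and $K_k\le2^{-j}$ from the end of epoch $j$ onward. In particular, $K_k\to0$.*

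*Proof.* Absolute continuity provides a finite $C$ in each epoch, so each epoch is finite. The error bound follows from Corollary 4 and Lemma 2. Each epoch contributes $n\lambda\ge\log2$ to the sum of the factors. ∎

Like the safeguard proposed in [1], this rule uses population quantities of the current iterate.

**Remark 7.** In [1, Appendix H.1] the terminal sample may instead be generated by an SDE, and the convergence theory of that variant is left open. Appendix A shows that its Girsanov solution satisfies (4), with $h>0$ holding $\rho$-almost everywhere. The proofs above use only (4), so they cover this variant too. Moreover, the SDE stage preserves $\pi\ll\rho_k$. For this variant, Theorem 6 therefore applies to every pair with $K_0<\infty$ and $\pi\ll\rho_0$.

### 4.3 Support Collapse and Sharpness

We next show that the floor in (7) does occur. Let $d=1$ and $\rho=\mathcal N(0,1)$, and set
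$$\sigma=\frac{s}{\sqrt{1+s^2}},\qquad w=\frac{y}{\sqrt{1+s^2}}.$$
The posterior is $\mathcal N(\sigma w,1-\sigma^2)$. If $F\in C^1$ and $F'$ grows at most exponentially, Gaussian integration by parts turns (2) into
$$\frac{dw}{d\sigma}=\mathbb E\,F'\big(\sigma w+\sqrt{1-\sigma^2}\,X_0\big),\qquad X^+=w(1).\tag{8}$$

**Proposition 8.** *Let $\rho_0=\mathcal N(0,1)$ and $\pi(x)\propto e^{-x^2/2-x^4/4}$. For every sequence of factors in $(0,1]$, all $\rho_k$ with $k\ge1$ are supported in $\{|x|\le\sqrt{2/\lambda_0}\}$. In particular, $K_\infty>0$.*

*Proof.* Here (8) reads $w'=-\lambda_0(\sigma^3w^3+3\sigma(1-\sigma^2)w)$. Along a nonzero solution, $(w^{-2})'\ge2\lambda_0\sigma^3$. Hence $w(1)^{-2}\ge\lambda_0/2$. Later iterates are absolutely continuous with respect to $\rho_1$. Therefore $K_k\ge-\log\pi(\{|x|\le\sqrt{2/\lambda_0}\})>0$. ∎

The updated velocity in this example is not globally Lipschitz, so the example does not contradict [1]. It shows that the absolute continuity required in Theorem 6 can be lost in one stage, even when $\pi\le C\rho_0$.

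We now determine the worst case. Fix $C>1$ and $K>0$. Let $\mathcal A$ be the set of pairs $(\rho_0,\pi)$, in any dimension, with $\pi\le C\rho_0$ and $K_0\le K$. Let $\mathcal A_{\rm Lip}\subset\mathcal A$ consist of the pairs with $\rho_0=\mathcal N(0,1)$ and $\log(\pi/\rho_0)$ Lipschitz.

**Theorem 9.** *For a constant factor $\lambda$, as $\lambda\to0$,*
$$\sup_{\mathcal A}K_\infty=(1+o(1))\,CK\lambda,\qquad \lim_{n\to\infty}\ \sup_{\mathcal A_{\rm Lip}}K_n=(1+o(1))\,CK\lambda.$$

The proof is deferred to Appendix B. By Proposition 11 below, all iterates of a pair in $\mathcal A_{\rm Lip}$ are positive continuous densities. The second identity therefore shows that positivity does not improve the uniform bound.

### 4.4 Damped Phase and Quadratic Convergence

The coverage constant $C$ can be exponential in the size of the reward. Under the following assumption we obtain polynomial dependence, and exact convergence with a schedule fixed in advance.

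**Assumption 10.** The target is $\pi\propto e^{-U-H}$, where $U\in C^2$, $I\preceq\nabla^2U\preceq\chi I$, and $H$ is $L_\pi$-Lipschitz. The function $\log(\rho_0/\pi)$ is Lipschitz.

The lower bound $I$ is a normalization, since (2) is equivariant under dilations. The class contains every isotropic Gaussian smoothing of a compactly supported measure [7, Example 2.3]. It is also closed under tilting by Lipschitz rewards.

We measure the error by
$$L_k=\operatorname{Lip}\big(\log(\rho_k/\pi)\big).$$
This $L^\infty$ relative Fisher information was used as a contraction quantity for a different iteration in [8, 9]. For fine-tuning from the base model, $L_0=\tau\operatorname{Lip}(r)$.

**Proposition 11.** *Let $\rho\propto e^{-U-H_\rho}$, with $U$ as in Assumption 10 and $\operatorname{Lip}(H_\rho)\le\Lambda$. Suppose that $\ell=\operatorname{Lip}(F)<\infty$. Then $q=e^{F-\mathcal D}\rho$ for a function $\mathcal D$ with*
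$$\operatorname{Lip}(\mathcal D)\le8e\,(\sqrt\chi+\Lambda)(1+\Lambda)^5\,\ell^2\exp\big(4(1+\Lambda)^3\ell\big).$$

The proof is deferred to Appendix C. In this class, every transport map from the Gaussian may have Lipschitz constant at least $e^{\Lambda^2/2}$ [7, Remark 1.5]. We avoid that loss because only the inverse flow enters the estimate.

**Theorem 12.** *Under Assumption 10, suppose that $L_0>0$, and set*
$$\Lambda=L_\pi+L_0,\qquad A=24(\sqrt\chi+\Lambda)(1+\Lambda)^5,\qquad N=\lceil4AL_0\rceil.$$

1. *As long as $2A\lambda_kL_k\le1$,*
$$L_{k+1}\le(1-\lambda_k)L_k+A\lambda_k^2L_k^2\le(1-\lambda_k/2)L_k.\tag{9}$$
*In particular, $L_k\to0$ for every non-summable sequence with $\lambda_k\le\min\{1,1/(2AL_0)\}$.*

2. *For the schedule $\lambda_k=2/\max\{2,N-k\}$ and every $j\ge0$,*
$$AL_{N-1+j}\le4^{-2^j}.$$

*In both cases,*
$$\mathrm{KL}(\rho_k\|\pi)+\mathrm{KL}(\pi\|\rho_k)\le(1+\Lambda)^2L_k^2.\tag{10}$$
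*Consequently, for $\varepsilon<1/e$, the schedule in part 2 makes both divergences at most $\varepsilon$ within $N+\lceil\log_2\log(1/\varepsilon)\rceil$ stages.*

*Proof.* Suppose that $L_k\le L_0$ and $2A\lambda_kL_k\le1$. Proposition 11 applies with $\ell=\lambda_kL_k$, and $4(1+\Lambda)^3\ell\le1/12$. Since $8e^{13/12}<24$, we get $\operatorname{Lip}(\mathcal D)\le A\ell^2$. The identity
$$\log\frac{\rho_{k+1}}{\pi}=(1-\lambda_k)\log\frac{\rho_k}{\pi}+\lambda_kK_k-\mathcal D$$
gives (9). In particular $L_{k+1}\le L_0$, and part 1 follows by induction.

For part 2, we claim that $4AL_k\le N-k$ for $k\le N-1$. This holds at $k=0$. If it holds at some $k\le N-2$, then $2A\lambda_kL_k\le1$, and (9) gives
$$4AL_{k+1}\le\Big(1-\frac1{N-k}\Big)(N-k)=N-k-1.$$
Thus $AL_{N-1}\le1/4$. All later steps are full, and (9) becomes $AL_{k+1}\le(AL_k)^2$.

Finally, let $f=\log(\pi/\rho_k)$ and $\nu_\vartheta\propto\rho_k^{1-\vartheta}\pi^\vartheta$. The left side of (10) equals
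$$\mathbb E_\pi f-\mathbb E_{\rho_k}f=\int_0^1\operatorname{Var}_{\nu_\vartheta}(f)\,d\vartheta.$$
Each $\nu_\vartheta$ is a $\Lambda$-log-Lipschitz perturbation of $e^{-U}$. The variance bound (15) of Appendix C, at $s=0$, gives (10). The stage count follows because $1+\Lambda\le A$. ∎

## 5 Conclusion

With finite initial KL and bounded coverage, damped Newton Matching reaches an error proportional to the damping factor, and the constant is sharp. When the iterates remain positive, an adaptive schedule removes that error. For log-Lipschitz perturbations of smooth strongly log-concave measures, the method shows the two classical phases of Newton's method, with dimension-free constants.

As in [1], these results concern exact population updates. We have not settled whether positivity of the iterates forces convergence for every non-summable stepsize sequence. Theorem 9 shows that such convergence could not be uniform over $\mathcal A_{\rm Lip}$.

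## Appendix A. Proof of Well-Posedness

*Proof of Theorem 1.* The proof has four steps.

**Step 1: the local flow.** Restrict to $|y|\le R$ and $0<s\le\bar s$. The constants $c$ may depend on $R,\bar s,\rho,F$. The normalizing constant of $\rho_{s,y}$ is bounded below, because it is positive and continuous up to $s=0$. Also,
$$(1+s|x|)\,e^{s\,x\cdot y-s^2|x|^2/2}\le c\,e^{-s^2|x|^2/4}.$$
Hence the posterior expectations of $|F(X)|$ and $s|X|$ are bounded. By (1),
$$|m_s|+|a_s|+\|\nabla m_s\|+\|\nabla a_s\|\le c\int(1+|F(x)|)\,|x|\,e^{-s^2|x|^2/4}\,\rho(dx).$$
The right side is integrable in $s$, since $\int_0^\infty|x|e^{-s^2|x|^2/4}ds\le2$. It is also $O(1/s)$.

Carathéodory theory now gives a unique maximal solution from each initial point, with lifetime $\zeta>0$. If $\zeta<\infty$, the solution is unbounded. The flow $\Phi_s$ is injective and $C^1$ on $\{\zeta>s\}$, and it obeys Liouville's formula. The integral $D_s=\int_0^sz|a_z(Y_z)|^2dz$ is finite for $s<\zeta$.

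**Step 2: a transport inequality.** We use the tilted density of [1, Appendix G.1]. Let $p_s$ be the density of $sX_1+X_0$, and set $G_s=p_se^{V_s}$. From $\partial_s\varphi(y-sx)=-x\cdot\nabla_y\varphi(y-sx)$ we obtain
$$\partial_sp_s+\nabla\cdot(p_sm_s)=0,\qquad \partial_s(p_sV_s)+\nabla\cdot\big(p_s(m_sV_s+a_s)\big)=0.$$
Together with $\nabla V_s=sa_s$, these give
$$\partial_sG_s+\nabla\cdot\big(G_s(m_s+a_s)\big)=s|a_s|^2G_s.$$
By dominated convergence, $V_s\to0$ and $G_s\to\varphi$ locally uniformly as $s\to0$. Hence $G_s(\Phi_s)\det\nabla\Phi_s=\varphi\,e^{D_s}$. A change of variables gives, for measurable $\psi\ge0$,
$$\mathbb E\big[\psi(Y_s)e^{D_s};\,\zeta>s\big]\le\int\psi\,G_s.\tag{11}$$
Equality holds if $\Phi_s$ is onto.

**Step 3: trajectories have finite length.** The score is
$$\nabla\log p_s(y)=sm_s(y)-y=-\mathbb E[X_0\mid sX_1+X_0=y].$$
By the conditional Jensen inequality and independence,
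$$\int G_s\,e^{|\nabla\log p_s|}\le\mathbb E_\rho e^F\cdot\mathbb Ee^{|X_0|}<\infty,\tag{12}$$
uniformly in $s$.

Next, consider the observation process $\xi_\theta=\theta X_1+W_\theta$ of stochastic localization [10], where $W$ is an independent Brownian motion. With $\theta=s^2$, the pair $(X_1,\xi_\theta/s)$ has the law of $(X_1,sX_1+X_0)$. The process
$$M_\theta=\mathbb E[F(X_1)\mid\xi_{[0,\theta]}]=V_s(\xi_\theta/s)$$
is a continuous martingale started from $0$. By Itô's formula and (1), $d\langle M\rangle_\theta=|a_s(\xi_\theta/s)|^2d\theta$.

The submartingale $e^{M_\theta}$ is dominated by the uniformly integrable martingale $\mathbb E[e^{F(X_1)}\mid\xi_{[0,\theta]}]$. Its compensator is $\frac12\int e^M\,d\langle M\rangle$. Taking expectations gives
$$\int_0^\infty\!\!\int s|a_s|^2G_s\,dy\,ds\le\mathbb E_\rho e^F-1.\tag{13}$$

By (11)–(13), almost surely, for every $s_0\in(0,\zeta)$,
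$$\int_0^\zeta s|a_s(Y_s)|^2ds<\infty,\qquad\int_{s_0}^\zeta s^{-2}|\nabla\log p_s(Y_s)|\,ds<\infty.$$
Now
$$\frac{d}{ds}\frac{Y_s}{s}=\frac{\nabla\log p_s(Y_s)}{s^2}+\frac{a_s(Y_s)}{s}.$$
Applying Cauchy–Schwarz to the last term shows that $Y_s/s$ has finite length on $[s_0,\zeta)$. Therefore $\zeta=\infty$ and $X^+$ exists.

**Step 4: the terminal law.** Apply (11) to $y\mapsto\psi(y/s)$, with $\psi\ge0$ bounded and continuous. The right side is $\mathbb E[\psi(\xi_\theta/\theta)e^{M_\theta}]$. Almost surely, $\xi_\theta/\theta\to X_1$ and $M_\theta\to F(X_1)$. By uniform integrability, the right side tends to $\int\psi e^Fd\rho$.

Taking $\psi=1$ shows that $\mathbb Ee^D<\infty$. The left side therefore tends to $\mathbb E[\psi(X^+)e^D]$ by dominated convergence. This proves (3) and its equality case. ∎

*Justification of Remark 7.* In the variables $\xi=\alpha_tx/\beta_t^2$ and $\theta=s^2$, the SDE stage of [1] is
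$$d\xi=(m_s+a_s)(\xi/s)\,d\theta+dW.$$
In its own filtration, the observation process solves this equation with $a_s$ removed. The Girsanov density that restores $a_s$ is $\exp(M_\theta-\frac12\langle M\rangle_\theta)$. It is dominated by $e^{M_\theta}$, so it is a uniformly integrable martingale. Under the new measure, the law of $\lim_\theta\xi_\theta/\theta$ is $he^F\rho$, where
$$h(x)=\mathbb E\big[e^{-\langle M\rangle_\infty/2}\,\big|\,X_1=x\big].$$
Since $M$ converges, $\langle M\rangle_\infty<\infty$ almost surely. Hence $0<h\le1$ holds $\rho$-almost everywhere. ∎

## Appendix B. Proof of Sharpness

Let $Q(x)=\int_x^\infty\varphi$. The following lemma shows that a distant exponential penalty empties a Gaussian tail of prescribed mass.

**Lemma 13.** *Fix $\gamma\in(0,1)$, and define $x_*$ by $Q(x_*)=(1-\gamma)\varepsilon$. For all sufficiently small $\varepsilon>0$ and all $R\ge2x_*$, every solution of*
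$$w'(z)=-\varepsilon\,e^{zw-z^2/2},\qquad z\in[0,R],\tag{14}$$
*satisfies $w(R)\le x_*$.*

*Proof.* Suppose that $w(R)>x_*$. Since $w$ decreases, $w>x_*$ throughout. Choose $J$ with $\int_{-J}^J\varphi>1-\gamma/2$. Take $\varepsilon$ so small that $x_*\ge2(J+1)$.

For $z\in[x_*-J-1,\,x_*-J]$, the Mills bound $Q(x_*)/\varphi(x_*)\ge1/(2x_*)$ gives
$$\varepsilon e^{zx_*-z^2/2}=\frac{\varepsilon\,\varphi(x_*-z)}{\varphi(x_*)}\ge\frac{\varphi(J+1)}{2x_*}.$$
Since $z\ge x_*/2$ on this interval, it follows that
$$\frac{d}{dz}e^{-x_*(w-x_*)/2}\ge\frac{\varphi(J+1)}4.$$
Integrating over the interval shows that, for all $z\ge x_*-J$,
$$0<w(z)-x_*\le\omega:=\frac2{x_*}\log\frac4{\varphi(J+1)}.$$

Equation (14) also gives $\frac{d}{dz}Q(w)=\varepsilon\varphi(w-z)$. Integrate over $[x_*-J,x_*+J]$ and use that $\varphi$ is 1-Lipschitz:
$$Q(w(R))\ge\varepsilon\,(1-\gamma/2-2J\omega).$$
As $\varepsilon\to0$, we have $\omega\to0$. The right side then exceeds $Q(x_*)$, which contradicts $w(R)>x_*$. ∎

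*Proof of Theorem 9.* By (6), for small $\lambda$,
$$\lim_{n\to\infty}\sup_{\mathcal A}K_n\le-\log\Big(1-\frac{CK\lambda}{1-\lambda}\Big).$$
This gives both upper bounds. The lower bounds take three steps.

**Step 1: the target.** Fix $\gamma\in(0,1)$. Let $\varepsilon=(1-\gamma)K\lambda$, take $x_*$ from Lemma 13, and put
$$\bar x=x_*+\lambda\log C,\qquad S=(\bar x,\infty).$$
Let $g$ be smooth and nondecreasing, equal to $0$ on $(-\infty,x_*]$ and to $\log C$ on $S$. Define
$$\rho_0=\mathcal N(0,1),\qquad \pi=Z^{-1}e^{g-P}\rho_0,\qquad P(x)=(1-\gamma)K\,e^{Rx-R^2/2}.$$

We have $Z\le Z_\infty:=\mathbb E_{\rho_0}e^g$, and $1<Z_\infty\le1+CQ(x_*)$. As $R\to\infty$, $P\to0$ pointwise, so $Z\to Z_\infty$. For large $R$ we thus have $Z>1$, and hence $\pi\le C\rho_0$. For small $\lambda$,
$$K_0=\log Z-\mathbb E_{\rho_0}g+(1-\gamma)K\le CQ(x_*)+(1-\gamma)K\le K.$$
The pair therefore lies in $\mathcal A$.

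As $R\to\infty$, $\pi(S)\to CQ(\bar x)/Z_\infty$. As $\lambda\to0$, $Z_\infty\to1$, and $Q(\bar x)/Q(x_*)\to1$ because $\lambda x_*\to0$. We can therefore choose $R=R(\lambda)\ge2x_*$ so that
$$\pi(S)=(1+o(1))(1-\gamma)^2CK\lambda.$$

**Step 2: the first stage empties $S$.** In (8), the function $P$ contributes the drift $-\varepsilon Re^{R\sigma w-R^2\sigma^2/2}$. With $z=R\sigma$, this drift alone gives (14).

The function $g$ contributes a drift between $0$ and $\lambda\varphi(0)(\log C)/\sqrt{1-\sigma^2}$. The integral of this bound over $[0,1]$ is less than $\frac23\lambda\log C$. The drift from $P$ is nonincreasing in $w$. Adding the drift from $g$ therefore raises the endpoint by at most that integral.

By Lemma 13, $X^+<\bar x$. Hence $\rho_k(S)=0$ for all $k\ge1$, and
$$K_\infty\ge-\log(1-\pi(S))\ge\pi(S).$$
Since $\gamma$ is arbitrary, the first identity follows.

**Step 3: Lipschitz targets.** Let $P_T$ equal $P$ on $(-\infty,T]$ and follow its tangent line beyond $T$. Then $P_T$ is convex and Lipschitz, and $0\le P_T\le P$. Replace $P$ by $P_T$, and call the new target $\pi^T$. The estimates of Step 1 show that the pair lies in $\mathcal A_{\rm Lip}$. Also, $\pi^T(S)\to\pi(S)$ as $T\to\infty$.

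The drift from $P_T$ converges monotonically to the drift from $P$. By Dini's theorem the convergence is locally uniform, so the corresponding solutions converge. The comparison in Step 2 then gives $\limsup_TX^+<\bar x$ for every initial point. Thus the iterates $\rho_k^T$ satisfy $\rho_1^T(S)\to0$.

By (4) and Hölder's inequality, $\rho^T_{k+1}(S)\le e^{\lambda K}\rho^T_k(S)^{1-\lambda}$. Hence $\rho_n^T(S)\to0$ for each fixed $n\ge1$. Data processing for the partition $\{S,S^c\}$ gives
$$\liminf_{T\to\infty}\mathrm{KL}(\rho_n^T\|\pi^T)\ge-\log(1-\pi(S)).$$
The right side does not depend on $n$, which proves the second identity. ∎

## Appendix C. Proof of the Lipschitz Estimate

We use two published facts. Let $\nu_0\propto e^{-\Psi_0}$ with $\nabla^2\Psi_0\succeq c^{-1}I$.

- Every smooth or Lipschitz $\psi\in L^2(\nu_0)$ satisfies $\operatorname{Var}_{\nu_0}\psi\le c\,\mathbb E_{\nu_0}|\nabla\psi|^2$ [11].
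- If $\nu\propto e^{-H}\nu_0$ with $\operatorname{Lip}(H)\le\Lambda$, then $X\sim\nu$ and $\tilde X\sim\nu_0$ can be coupled so that $|X-\tilde X|\le c\Lambda$ almost surely [9; Proposition 1.1 of the arXiv version].

Combining these facts to bound posterior variances, as in (15), is due to Brigati and Pedrotti [7].

*Proof of Proposition 11.* The proof has three steps.

**Step 1: posterior moments.** Write $\rho_{s,y}\propto e^{-\Psi}$, where
$$\Psi=\Psi_0+H_\rho,\qquad \Psi_0(x)=U(x)+s^2|x|^2/2-s\,x\cdot y.$$
The two facts apply with $c=(1+s^2)^{-1}$. Set $\varsigma_s=(1+\Lambda)/\sqrt{1+s^2}$. For every 1-Lipschitz $\psi$,
$$\sqrt{\operatorname{Var}\psi(X)}\le\|\psi(X)-\mathbb E\psi(\tilde X)\|_2\le c\Lambda+\sqrt c\le\varsigma_s.\tag{15}$$

Fix a unit vector $\mathbf e$, and let $\tilde X_{\mathbf e}=\mathbf e\cdot(\tilde X-\mathbb E\tilde X)$. Applying the first fact to $\tilde X_{\mathbf e}$ and to its square gives $\mathbb E\tilde X_{\mathbf e}^4\le5c^2$. Hence
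$$\|\mathbf e\cdot(X-m_s)\|_4\le5^{1/4}\sqrt c+2c\Lambda\le2\varsigma_s.$$
The matrices in (1) are symmetric. Cauchy–Schwarz therefore gives, uniformly in $y$,
$$|a_s|\le\ell\varsigma_s^2,\qquad\|\nabla a_s\|\le4s\ell\varsigma_s^3,\qquad\|\nabla m_s\|\le s\varsigma_s^2.\tag{16}$$

We also need a lower bound on $\nabla m_s$. Let $I_{\mathbf e}=\mathbb E(\partial_{\mathbf e}\Psi)^2$. Integration by parts gives
$$I_{\mathbf e}=\mathbb E\,\partial_{\mathbf e}^2\Psi_0+\mathbb E[\partial_{\mathbf e}\Psi\,\partial_{\mathbf e}H_\rho]\le\chi+s^2+\Lambda\sqrt{I_{\mathbf e}}.$$
Thus $\sqrt{I_{\mathbf e}}\le s+b$, where $b=\sqrt\chi+\Lambda\ge1$. Since $\mathbb E[\mathbf e\cdot(X-m_s)\,\partial_{\mathbf e}\Psi]=1$, Cauchy–Schwarz yields the Cramér–Rao bound
$$\nabla m_s\succeq\frac{s}{(s+b)^2}\,I.\tag{17}$$

**Step 2: the inverse flow.** Consider two solutions $Y,\tilde Y$ of (2) whose terminal points $x,\tilde x$ exist. Let $\Delta_s=|Y_s-\tilde Y_s|$. By (16) and (17),
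$$\frac{d\Delta_s}{ds}\ge\Big(\frac{s}{(s+b)^2}-4s\ell\varsigma_s^3\Big)\Delta_s.$$
For $\bar s>s$, we have
$$\int_s^{\bar s}\frac{z\,dz}{(z+b)^2}\ge\log\frac{\bar s+b}{s+b}-1,\qquad\int_0^\infty z\varsigma_z^3\,dz=(1+\Lambda)^3.$$
Integrate the differential inequality from $s$ to $\bar s$. As $\bar s\to\infty$, $\Delta_{\bar s}/(\bar s+b)\to|x-\tilde x|$. Therefore
$$\Delta_s\le(s+b)\,e^{1+4(1+\Lambda)^3\ell}\,|x-\tilde x|.\tag{18}$$

**Step 3: the dissipation.** Let $D,\tilde D$ be the dissipations of the two solutions. By (16) and (18),
$$|D-\tilde D|\le8\ell^2\int_0^\infty s^2\varsigma_s^5\Delta_s\,ds\le8\ell^2(1+\Lambda)^5e^{1+4(1+\Lambda)^3\ell}\,|x-\tilde x|\int_0^\infty\frac{s^2(s+b)}{(1+s^2)^{5/2}}\,ds.$$
The last integral equals $(2+b)/3$, which is at most $b$. Hence $D=\mathcal D(X^+)$ for a function $\mathcal D$ with the stated Lipschitz constant. Extend $\mathcal D$ to $\mathbb R^d$ with the same constant.

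By (16), the field in (2) is globally Lipschitz, so its flow maps are bijections. The equality case of Theorem 1 gives $e^{\mathcal D}q=e^F\rho$. ∎
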